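\documentclass[a4paper,reqno,10pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\SSI}{SSI}
\DeclareMathOperator{\BZI}{BZI}
\DeclareMathOperator{\Js}{Js}
\DeclareMathOperator{\PGI}{PGI}
\DeclareMathOperator{\DP}{DP}
\DeclareMathOperator{\Nuc}{Nuc}
\DeclareMathOperator{\MSRI}{MSRI}
\DeclareMathOperator{\AWI}{AWI}
\DeclareMathOperator{\ARI}{ARI}

\begin{document}
\title[Bounds on the power of the largest player]{A simple proof of Kurz's bounds on the power of the largest player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For nine power indices, six defined on simple games and three on weighted games, Kurz gave the largest
value below $1$ that a player can receive. As the number of players grows, it tends to $\frac12$ for
six of the indices and to $1$ for the other three. We give a simpler, self-contained proof with the same
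tight bounds. Sorting the coalitions by weight yields one linear identity, which accounts for the threshold
$\frac12$ for the nucleolus and for all three representation based indices.
\end{abstract}

\maketitle

\section{Introduction}
\noindent
Suppose that three partners in a firm hold $60$, $25$, and $15$ votes and that a motion needs $70$ votes.
The lightest winning coalition has $75$ votes and the heaviest losing one has $60$, a margin of $15$. Now cut
the first partner down to $40$ votes, the joint holding of the other two. The two figures become $55$ and
$40$. The margin is still $15$, and with a quota of $50$ the same coalitions win as before. So the votes that
gave the first partner an absolute majority were not needed to describe the voting rule.

Power indices disagree on how strong such a player can be. Kurz \cite{kurz} stated tight bounds for nine of
them and concluded that six take essentially no values strictly between $\frac12$ and $1$, while the other
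three come arbitrarily close to $1$. We prove this result, with all nine bounds and their tightness, as
Theorem~\ref{thm_summary}. The only earlier proof known to us is the one in \cite{kurz}.

Our main tool is the general form of the example: once a player holds half of the weight, the weights of the
lightest winning and the heaviest losing coalition change linearly when that player gains more
(Lemma~\ref{lemma_linear}). This one fact replaces three separate arguments of \cite{kurz}: the veto player
formula and an explicit redistribution for the nucleolus, a case distinction on the quota for the minimum sum
representation index, and, together with the centroid formula for a simplex, four iterated integrals for the
two average indices. Likewise, one count (Lemma~\ref{lemma_circle}) settles both the Penrose-Banzhaf and the
Johnston index, with no induction over null players.

The new arguments also supply two steps that are missing in the arXiv version of \cite{kurz}. That a dictator
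maximizes the average indices is asserted there without proof. The argument for the Johnston index uses a
winning coalition that avoids the given player, and a veto player admits no such coalition.

Several ingredients are not new. The extremal games and the brief arguments for the Shapley-Shubik, Public Good,
and Deegan-Packel indices come from \cite{kurz}, as does the idea of taking weight away from a majority player.
Lemma~\ref{lemma_linear} is an instance of the additivity of minima and maxima on comonotonic functions,
cf.~\cite{schmeidler86}. Studying the nucleolus through the lightest winning coalition goes back to
\cite{peleg}. Lemma~\ref{lemma_circle} uses the standard construction of disjoint paths in a hypercube by
cyclic shifts, see e.g.~\cite{saad}. Whatever we need of these is proved below.

\section{Preliminaries}
\noindent
Let $N=\{1,\dots,n\}$. A \emph{simple game} is a monotone map $v\colon 2^N\to\{0,1\}$ with $v(\emptyset)=0$ and
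$v(N)=1$. A coalition $S\subseteq N$ \emph{wins} if $v(S)=1$ and \emph{loses} otherwise. A \emph{veto player}
belongs to all winning coalitions. Player $i$ is a \emph{dictator} if the winning coalitions are exactly those
containing $i$. Write $x(S)=\sum_{j\in S}x_j$ and $\Delta=\{x\in\mathbb{R}^n_{\ge0}: x(N)=1\}$. The game is
\emph{weighted}, with \emph{representation} $[q;w]$, if $q>0$, $w\in\mathbb{R}_{\ge 0}^n$, and $S$ wins exactly
when $w(S)\ge q$. For any simple game and any $x\in\mathbb{R}^n_{\ge0}$ put
$$
  a(x)=\min_{S\text{ wins}}x(S),\qquad b(x)=\max_{T\text{ loses}}x(T),\qquad g(x)=a(x)-b(x).
$$
Then $[q;w]$ represents $v$ if and only if $b(w)<q\le a(w)$, so a suitable quota exists if and only if the
\emph{margin} $g(w)$ is positive.

Five of the indices are obtained by handing out scores and scaling them to sum $1$. For the \emph{Public Good
index} $\PGI$ each minimal winning coalition $S$ gives $1$ to each of its members, and for the
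\emph{Deegan-Packel index} $\DP$ it gives $1/|S|$. A \emph{swing} of player $j$ is a pair $(S,j)$ such that $S$
wins and $S\setminus\{j\}$ loses. Let $c(S)$ be the number of players with a swing at $S$. Each swing $(S,j)$
gives $j$ the score $1$ for the \emph{Penrose-Banzhaf index} $\BZI$, the score $1/c(S)$ for the \emph{Johnston
index} $\Js$, and the score $(|S|-1)!\,(n-|S|)!/n!$ for the \emph{Shapley-Shubik index} $\SSI$. The last index
needs no scaling, and its coefficients sum to $1$ over all $S\ni j$.

The \emph{nucleolus} $\Nuc(v)$ is the unique $x\in\Delta$ for which the list of excesses $v(S)-x(S)$, sorted
decreasingly, is lexicographically smallest \cite{schmeidler69}.\footnote{In \cite{kurz} all $x\in\mathbb{R}^n$
with $x(N)\le1$ are admitted, with the same result. If $x(N)<1$, we can raise all entries. If $x(N)=1$ and
$x_j<0$, the largest excess is positive and attained only by coalitions $S\ne N$ containing $j$, so a small
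transfer from all other players to $j$ lowers it.} The largest excess is $1-a(x)$, so the nucleolus maximizes
$a$ on $\Delta$. Exchanging two veto players does not change the game, so by uniqueness they get equal shares.

The remaining three indices require a weighted game. The \emph{minimum sum representation index} $\MSRI$
\cite{freixas} averages $w/w(N)$ over the integer representations $[q;w]$ with least $w(N)$. The \emph{average
weight index} $\AWI$ and the \emph{average representation index} $\ARI$ are the means of $w$ under the uniform
distributions on
$$
  P^{\mathrm w}=\{w\in\Delta: g(w)\ge0\}\quad\text{and}\quad
  P^{\mathrm r}=\{(q,w): w\in\Delta,\ b(w)\le q\le a(w)\},
$$
respectively. Both sets have positive volume, since $g$ is continuous and positive somewhere on $\Delta$. These
are the versions studied in \cite{kurz}. We do not consider the variants of \cite{kaniovski}, in which null
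players are forced to have weight zero.

\section{Results}
\noindent
Throughout this section $v$ is a simple game on $n\ge2$ players and $i$ is a fixed player. Let
$M=N\setminus\{i\}$ and let $e$ be the $i$th unit vector. By monotonicity, $i$ is a dictator exactly when
$\{i\}$ wins and $M$ loses. This says $b(e)=0$ and $a(e)=1$, so \emph{$i$ is a dictator if and only if $g(e)>0$}.

\begin{lemma}
  \label{lemma_linear}
  Let $u\in\mathbb{R}^n_{\ge0}$ satisfy $u_i\ge u(M)$. For $h\in\{a,b,g\}$ and all $\lambda,\mu\ge0$ we have
  $h(\lambda u+\mu e)=\lambda h(u)+\mu h(e)$.
\end{lemma}
\begin{proof}
  List first the coalitions without $i$ and then those with $i$, each group by increasing $u$-weight. Since
  $u_i\ge u(M)$, neither $u(S)$ nor $e(S)$ ever decreases along the list. Let $S_0$ be the first winning and
  $T_0$ the last losing coalition. Then $a(x)=x(S_0)$ and $b(x)=x(T_0)$ for every $x=\lambda u+\mu e$ with
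  $\lambda,\mu\ge0$, and these expressions are linear in $x$.
\end{proof}

\begin{theorem}
  \label{thm_nuc}
  Either $\Nuc_i(v)=1$ or $\Nuc_i(v)\le\frac12$.
\end{theorem}
\begin{proof}
  Suppose that $x=\Nuc(v)$ has $\frac12<x_i<1$. Then $x=(1-t)u+te$, where $t=2x_i-1\in(0,1)$ and $u\in\Delta$
  has $u_i=\frac12$. By Lemma~\ref{lemma_linear}, $a(x)=(1-t)a(u)+ta(e)$. As $x$ maximizes $a$, this forces
  $a(x)=a(e)\in\{0,1\}$. The uniform vector shows $a(x)\ge\frac1n$, so $a(x)=1$. Hence all players with a
  positive share are veto players. Their shares are equal, which is incompatible with $\frac12<x_i<1$.
\end{proof}

\begin{theorem}
  \label{thm_msri}
  If $v$ is weighted and $i$ is not a dictator, then $\MSRI_i(v)\le\frac12$.
\end{theorem}
\begin{proof}
  Let $[q;w]$ be an integer representation with $w_i>w(M)$. Lemma~\ref{lemma_linear} applies to $u=w-e$ and
  gives $g(u)=g(w)-g(e)>0$. So $[a(u);u]$ is an integer representation with smaller sum. Thus $w_i\le w(M)$
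  whenever the sum is least.
\end{proof}

Both bounds are tight for $[2;1,1,0,\dots,0]$. Here $a(x)=x_1+x_2$, so the nucleolus splits everything equally
between the two veto players. Both of them need positive weight, so the given representation is the only one of
least sum. For a dictator the only such representation is $[1;e]$, which gives $\MSRI_i(v)=1$.

\begin{theorem}
  \label{thm_average}
  If $v$ is weighted, then $\AWI_i(v)\le\frac12+\frac1{2n}$ and $\ARI_i(v)\le\frac12+\frac1{n+1}$. A dictator
  attains both bounds.
\end{theorem}
\begin{proof}
  Put $C=\{u\in\Delta:u_i\ge\frac12\}$ and assume first that $i$ is not a dictator. Each index is the mean of a
  random $w\in\Delta$ with a density $f$. For $\AWI$, $f$ is proportional to the indicator function of
  $\{g\ge0\}$. For $\ARI$ it is proportional to $\max\{g,0\}$, the length of the interval of admissible quotas.

  For $0\le t<1$ the map $\varphi(u)=(1-t)u+te$ sends $C$ onto $\{w\in\Delta:2w_i-1\ge t\}$ and multiplies
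  volumes by $(1-t)^{n-1}$. For $u\in C$, Lemma~\ref{lemma_linear} and $g(e)\le0$ give
  $g(\varphi(u))\le(1-t)g(u)$, so that $f(\varphi(u))\le f(u)$ for both densities. Hence
  $\Pr(2w_i-1\ge t)\le(1-t)^{n-1}\Pr(w\in C)\le(1-t)^{n-1}$ and
  $$
    \mathbb{E}(2w_i-1)\le\int_0^1\Pr(2w_i-1\ge t)\,\mathrm{d}t\le\frac1n .
  $$
  So both indices are at most $\frac12+\frac1{2n}\le\frac12+\frac1{n+1}$.

  If $i$ is a dictator, then $a(w)=w_i$ and $b(w)=1-w_i$ on $\Delta$. For $j\in M$ let $m_j$ be the midpoint of
  $e$ and the $j$th unit vector. Then $P^{\mathrm w}=C$ is the simplex with vertices $e$ and the $m_j$, while
  $P^{\mathrm r}$ is the simplex with vertices $(0,e)$, $(1,e)$, and the $(\frac12,m_j)$; its barycentric
  coordinates are $w_i-q$, $q+w_i-1$, and the $2w_j$. The mean of a simplex is the average of its vertices,
  which gives $\AWI_i(v)=\frac12+\frac1{2n}$ and $\ARI_i(v)=\frac12+\frac1{n+1}$.
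\end{proof}

We turn to the five indices given by scores. For each of them let $A$ be the score of $i$ and $B$ the total
score of $M$, so that the power of $i$ is $A/(A+B)$. A dictator has $B=0$ and hence power $1$.

\begin{theorem}
  \label{thm_pgi}
  If $i$ is not a dictator, then $\PGI_i(v)\le\frac12$ and $\DP_i(v)\le\frac12$.
\end{theorem}
\begin{proof}
  If $\{i\}$ loses, every minimal winning coalition adds at least as much to $B$ as to $A$. If $\{i\}$ wins, then
  $A=1$. In that case $M$ wins too, and a minimal winning subset of $M$ adds at least $1$ to $B$. Either way
  $A\le B$.
\end{proof}

Once more $[2;1,1,0,\dots,0]$ gives equality. The last three bounds follow from one count.

\begin{lemma}
  \label{lemma_circle}
  If $i$ is not a dictator, the players of $M$ have at least $n-1$ swings in total.
\end{lemma}
\begin{proof}
  Since $M$ wins or $\{i\}$ loses, there is an $R\in\{\emptyset,\{i\}\}$ such that $R$ loses and $R\cup M$ wins.
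  Seat the players of $M$ at a round table, pick a starting seat, and add them to $R$ one by one, clockwise.
  Some step produces a swing $(S,j)$. It determines the starting seat, because $j$ was player number
  $|S\setminus R|$ to be added. So the $n-1$ seats yield $n-1$ different swings.
\end{proof}

\begin{theorem}
  \label{thm_swing}
  If $i$ is not a dictator, then
  $$
    \SSI_i(v)\le\frac{n-1}{n},\qquad \BZI_i(v)\le\frac{2^{n-1}-1}{2^{n-1}+n-2},\qquad
    \Js_i(v)\le\frac{2^{n-1}-1}{2^{n-1}}.
  $$
\end{theorem}
\begin{proof}
  At least one of $(\{i\},i)$ and $(N,i)$ is not a swing. Each has the Shapley-Shubik coefficient $\frac1n$,
  which proves the first bound. It also follows that $A\le2^{n-1}-1$ for $\BZI$ and $\Js$. For $\BZI$,
  Lemma~\ref{lemma_circle} says $B\ge n-1$. For $\Js$ it gives $B\ge1$, provided that $c(S)\le n-1$ for all $S$.
  Otherwise $N$ is the only winning coalition, and $\Js_i(v)=\frac1n\le\frac12$.
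\end{proof}

All three bounds are tight for $i=1$ in $[n-1;n-1,1,\dots,1]$. The swings of this game are the pairs $(S,i)$ with
$i\in S\ne N$, for which $c(S)=1$, and the $n-1$ pairs $(M,j)$ with $j\in M$. So every estimate above is an
equality.

\section{Conclusion}
\noindent
For an index $p$ and $n\ge2$, let $\alpha_p(n)$ be the largest value $p_i(v)<1$ over all $n$-player games on
which $p$ is defined. These are the weighted games for $\MSRI$, $\AWI$, and $\ARI$, and the simple games for the
other six indices. Collecting the bounds gives the result of \cite{kurz}.

\begin{theorem}[Kurz]
  \label{thm_summary}
  For $n\ge2$ we have $\alpha_p(n)=\frac12$ for $p\in\{\PGI,\DP,\Nuc,\MSRI\}$, and
  \begin{gather*}
    \alpha_{\AWI}(n)=\frac{n+1}{2n},\qquad \alpha_{\ARI}(n)=\frac{n+3}{2(n+1)},\\
    \alpha_{\SSI}(n)=\frac{n-1}{n},\qquad \alpha_{\BZI}(n)=\frac{2^{n-1}-1}{2^{n-1}+n-2},\qquad
    \alpha_{\Js}(n)=\frac{2^{n-1}-1}{2^{n-1}}.
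  \end{gather*}
  In particular, let $p$ be one of the first six indices, $\varepsilon>0$, and $n\ge1/\varepsilon$. Then
  $p_i(v)=1$ or $p_i(v)\le\frac12+\varepsilon$ for every player $i$ of every $n$-player game $v$ on which $p$ is
  defined. For the first four indices this holds with $\varepsilon=0$ for all $n\ge1$. For the last three,
  $\alpha_p(n)\to1$ as $n\to\infty$.
\end{theorem}
\begin{proof}
  The values of $\alpha_p(n)$ are given by Theorems~\ref{thm_nuc}--\ref{thm_swing} and the examples following
  them. The first six are at most $\frac12+\frac1n$. For $n=1$ the only player has power $1$.
\end{proof}

For the nucleolus and the three representation based indices the threshold $\frac12$ thus has a common cause.
Once a player holds half of the weight, further weight never reverses the order of two coalitions.

\end{document}
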